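# FINE STRUCTURE OF THE POSTERIOR FOR A MONOTONE REGRESSION QUANTILE: BROWNIAN PURSUIT AND LOSS OF COVERAGE

Claude

*Autonomous unpublished manuscript*

The projection-posterior for the point at which a monotone regression function crosses a given level is carried by the knots of the prior. About $m$ knots, with $m\to\infty$, lie within the contraction rate $n^{-1/3}$ of the truth. We determine how the posterior mass is divided among them. The division is multifractal, and it is governed by the survival exponents of a Brownian prey chased by several Brownian pursuers. For instance, two posterior draws coincide with probability $m^{-1/2+o(1)}$ rather than $m^{-1}$. The highest posterior density region has asymptotic coverage zero at every credibility level, and we find the exact exponent of its distance from the truth. The main tool is a concavity property of the pursuit exponents, which also raises the published lower bound for four pursuers from $1.00007$ to $1.024$.

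*Keywords and phrases:* Monotone regression, projection-posterior, credible set, coverage, multifractal spectrum, Brownian pursuit, Ehrhard's inequality.

## 1. Introduction.

Estimators under a monotonicity restriction typically converge at the rate $n^{-1/3}$. Their limits involve the minimizer of a Brownian motion with parabolic drift; see Chernoff [9], Kim and Pollard [15] and Groeneboom and Jongbloed [14]. A convenient Bayesian method, used by Lin and Dunson [18], is to sample from an unrestricted conjugate posterior and project each draw onto the monotone functions.

Nonparametric credible sets can have very low frequentist coverage, as Cox [10] showed. Chakraborty and Ghosal [6] found that equal-tailed projection-posterior intervals for a function value behave better. The limiting coverage is free of nuisance parameters, and numerically it exceeds the credibility. In [7] they proved the same for a regression quantile $\mu=f^{-1}(y_0)$. Up to scale, the limiting posterior of $n^{1/3}(\mu-\mu_0)$ is
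$$\nu=\mathrm P\big(\arg\min_u\{W_1(u)+W_2(u)+u^2\}\in\cdot\ \big|\ W_1\big),\tag{1.1}$$
where $W_1,W_2$ are independent two-sided Brownian motions. The same minimizer occurs in the bootstrap of cube-root estimators (Abrevaya and Huang [1]).

These results concern the posterior mass of intervals of length $n^{-1/3}$. In this paper we ask what the posterior looks like inside such an interval. With a prior on step functions with $J$ pieces, the posterior of $\mu$ is discrete, and about $m=Jn^{-1/3}$ knots compete for the mass. Do they share it evenly? Are the most probable knots the ones near the truth?

Both answers are negative. We find the number of knots with mass at least $m^{-\alpha}$ for every $\alpha$, and hence all Rényi entropies of positive order. We also obtain the corresponding Hausdorff spectrum of $\nu$. The smallest credible set uses at most $m^{2/3+o(1)}$ knots, and it misses the truth by more than $m^{0.68}$ knots. Thus the posterior that reverses the Cox phenomenon for intervals displays it in extreme form for highest density regions.

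The mechanism is a pursuit problem. If $k$ posterior draws select the same knot, then $k$ independent paths stay on one side of a common path determined by the data. This is the event that a Brownian prey escapes $k$ pursuers, whose probability decays with an exponent $\beta_k$. Bramson and Griffeath [5] conjectured that $\beta_4>1$. Li and Shao [17] proved $\beta_5>1$, and Ratzkin and Treibergs [22] proved $\beta_4\ge1.00007$; with the numerical value of $\beta_3$, their method gives $1.0057$. Biroli [3] has recently studied the case $k=3$ by exact methods. We extend the exponents to real $k>0$ and show that $k/\beta_k$ is concave. This gives explicit bounds for all our constants, and also $\beta_4>1.024$.

The closest earlier work on measures like (1.1) is by Benjamini and Shamov [2]. They proved that the time at which one Brownian motion hits another has a singular law given the latter, and they asked for dimension bounds. Mallein and Miłoś [19] proved that the exponent for staying above a typical Brownian wall exists and exceeds $1/2$. We need atypical walls as well, and we find that their exponent, for equal variances, lies in $[3/4,1]$. The idea of reading a multifractal spectrum from exponents for a non-integer number of paths comes from Lawler's work on Brownian harmonic measure [16]. Gaussian convexity was applied to deviations and exponential moments of convex functionals by Paouris and Valettas [21] and Chen [8].

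Section 2 describes the setting. Section 3 gives the results on the posterior and its limit, and Section 4 those on credible sets. All proofs are in Section 5.

## 2. Model, prior and projection-posterior.

We observe $D_n=\{(X_i,Y_i):i\le n\}$ with $Y_i=f_0(X_i)+\varepsilon_i$. The true distribution is denoted by $P_0$.

*Regression function.* The function $f_0:[0,1]\to\mathbb R$ is nondecreasing. It is differentiable at a point $\mu_0\in(0,1)$, with $f_0(\mu_0)=y_0$ and $f_0'(\mu_0)>0$. Hence
$$c\le\frac{f_0(x)-y_0}{x-\mu_0}\le C,\qquad x\ne\mu_0.\tag{2.1}$$

*Design and errors.* The $X_i$ are i.i.d. with a density bounded away from zero and infinity on $[0,1]$. The errors are independent of the design and i.i.d. sub-Gaussian, with mean zero and variance $\sigma_0^2>0$.

*Prior and posterior.* Following [7], let $n^{1/3}\ll J\ll n^{2/3}$, and let $f$ equal $\theta_j$ on $\Delta_j=((j-1)/J,j/J]$. The heights have independent $N(\zeta_j,\sigma^2\lambda_j^2)$ priors, with $\zeta_j$, $\lambda_j$ and $1/\lambda_j$ uniformly bounded. Let $N_j$ and $\bar Y_j$ be the count and the mean response in $\Delta_j$. Under a Gaussian working likelihood, the heights are a posteriori independent and
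$$\theta_j\sim N\Big(\frac{N_j\bar Y_j+\lambda_j^{-2}\zeta_j}{N_j+\lambda_j^{-2}},\ \frac{\sigma^2}{N_j+\lambda_j^{-2}}\Big).$$

*Error variance.* We replace $\sigma^2$ by its marginal maximum likelihood estimator
$$\hat\sigma_n^2=\frac1n\sum_{j}\Big\{\sum_{i:X_i\in\Delta_j}(Y_i-\bar Y_j)^2+\frac{N_j(\bar Y_j-\zeta_j)^2}{1+N_j\lambda_j^2}\Big\}.\tag{2.2}$$

*Projection and regression quantile.* The heights of $f^*$ minimize $\sum_jw_j(\theta_j-\vartheta_j)^2$ over $\vartheta_1\le\dots\le\vartheta_J$. We allow either $w_j=1$ or $w_j=JN_j/n$. Put $\mu=\inf\{x:f^*(x)\ge y_0\}$, with $\inf\emptyset=1$, and
$$m=Jn^{-1/3},\qquad p_k=\Pi(\mu=k/J\mid D_n),\quad k=0,\dots,J.$$
The $p_k$ sum to one, and $1\ll m\ll n^{1/3}$.

*Notation.* The positive constants $c,C$ may change from line to line. We write $\Phi$ for the standard normal distribution function and $\dim$ for Hausdorff dimension. We put $S=W_1+W_2$, and $\mathrm P_1$ denotes conditional probability given $W_1$. Intervals denoted by $O$ are open and nonempty.

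## 3. Posterior atoms and the pursuit exponents.

Start a prey at $1$ and $k$ pursuers at $0$, all moving as independent standard Brownian motions, and let $\mathcal T_k$ be the capture time. By DeBlassie [12], $\mathrm P(\mathcal T_k>x)\sim c_kx^{-\beta_k}$. It is known that $\beta_1=1/2$ and $\beta_2=3/4$. Also, $2\beta_3(2\beta_3+1)$ is the first Dirichlet eigenvalue of the spherical triangle with all angles $2\pi/3$; see [22]. The certified computation of Dahne and Salvy [11] places this eigenvalue in $(5.159,5.160)$, so
$$1.8257<2\beta_3<1.826.\tag{3.1}$$
We use (3.1) only for the decimal bounds below.

Define
$$\Psi_{r,\rho}(t)=\mathrm P_1\big(S(u)-S(t)\ge-\sqrt r\ \text{ for all }|u-t|\le\rho\big),$$
and abbreviate $\Psi_r(t)=\Psi_{r,1}(t)$ and $\Psi_r=\Psi_r(0)$. By scaling, $\Psi_{r,\rho}(t)$ has the law of $\Psi_{r/\rho}$.

**Theorem 3.1.** *For every $q>0$, the limit*
$$\Gamma(q)=\lim_{r\downarrow0}\frac{\log \mathrm E\Psi_r^q}{\log r}$$
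*exists, and $\Gamma(k)=2\beta_k$ for integers $k$. The function $\Gamma$ is increasing, concave and continuously differentiable, with $\Gamma'(0+)<\infty$ and $\Gamma'(\infty)=0$. Moreover, $q/\Gamma(q)$ is concave.*

Our results are expressed through
$$I(\alpha)=\sup_{q>0}\{\Gamma(q)-q\alpha\},\qquad\alpha_*=\sup_{q>0}\frac{\Gamma(q)-1}{q},\qquad d=\Gamma'(1),\qquad\alpha_0=\Gamma'(0+),$$
and $q_*=\min\{q:\Gamma'(q)=\alpha_*\}$. The proof shows that $I$ is continuous on $(0,\infty)$, strictly decreasing on $(0,\alpha_0]$ and zero from $\alpha_0$ on, and that $I(\alpha_*)=1$.

**Corollary 3.2.** *We have $2<q_*<\infty$, $\beta_4>1.024$, and*
$$0.275<\alpha_*<0.326,\qquad 1/2\le d\le2/3,\qquad3/2\le\alpha_0\le2.$$

The values $\beta_1$ and $\beta_2$ alone give $\beta_k\ge3k/(2k+4)$ by concavity. So $\beta_4\ge1$ and $\beta_5>1$ follow without any numerical computation.

The next theorem describes the atoms of the posterior. Let $M_n(\alpha)=\#\{k:p_k\ge m^{-\alpha}\}$.

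**Theorem 3.3.**

(a) *We have $\max_kp_k=m^{-\alpha_*+o_{P_0}(1)}$, and for every $\alpha>\alpha_*$,*
$$M_n(\alpha)=m^{1-I(\alpha)+o_{P_0}(1)}.$$
*The latter remains true if only those $k$ with $n^{1/3}(k/J-\mu_0)$ in a fixed interval $O$ are counted.*

(b) *For every $q>0$,*
$$\sum_kp_k^q=m^{-\tau(q)+o_{P_0}(1)},\qquad\tau(q)=\begin{cases}\Gamma(q)-1,&q\le q_*,\\ q\alpha_*,&q\ge q_*.\end{cases}$$
*In particular, two independent posterior draws coincide with probability $m^{-1/2+o_{P_0}(1)}$.*

A smooth density discretized on the same grid would give $\tau(q)=q-1$. The linear branch beyond $q_*$ is a freezing transition, after which the largest atoms determine the order of the sum.

The limiting posterior has the same structure. Call $\lim_{x\downarrow0}\log\nu[t-x,t+x]/\log x$, when it exists, the local dimension of $\nu$ at $t$.

**Theorem 3.4.**

(a) *Almost surely, $\nu$ is singular with respect to Lebesgue measure. Its distribution function is locally Hölder of every order below $\alpha_*$, and on no interval is it Hölder of an order above $\alpha_*$.*

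(b) *Let $\alpha\in(\alpha_*,\alpha_0]$. Almost surely, in every interval $O$, the set of points with local dimension $\alpha$ has Hausdorff dimension $1-I(\alpha)$.*

We do not have closed forms for $\alpha_*$, $d$ and $\alpha_0$. Negative $q$ and local dimensions above $\alpha_0$ are not treated here.

## 4. Smallest credible set for $\mu$ and its coverage.

Fix $\gamma\in(0,1)$. Form $H_n$ by taking knots in decreasing order of posterior mass, breaking ties arbitrarily, until the total first reaches $1-\gamma$. This is a credible set of minimal cardinality. Put
$$s_*=\frac{d-\alpha_*}{\alpha_0-\alpha_*}.$$
Corollary 3.2 gives $0.1<s_*<0.32$.

**Theorem 4.1.** *For every $\gamma\in(0,1)$:*

(a) $\#H_n=m^{d+o_{P_0}(1)}$;

(b) $\operatorname{dist}(\mu_0,H_n)=n^{-1/3}m^{-s_*+o_{P_0}(1)}$;

(c) *for every interval $O$, the set $n^{1/3}(H_n-\mu_0)$ meets $O$ with probability tending to one.*

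If each atom is spread uniformly over a cell of width $1/J$ centered at it, the cells of $H_n$ form a highest posterior density region. The following is immediate.

**Corollary 4.2.** *The highest posterior density region has Lebesgue measure $n^{-1/3}m^{d-1+o_{P_0}(1)}$, and its coverage tends to zero. The coverage of its $n^{-1/3}m^{-s}$-neighborhood tends to zero if $s>s_*$ and to one if $s<s_*$. Its convex hull has coverage tending to one, but $n^{1/3}$ times the length of the hull diverges in probability.*

None of these conclusions depends on $\gamma$. The recalibration that corrects equal-tailed intervals in [7] therefore cannot correct highest density regions. The effects are polynomial in $m$, so they set in slowly for a choice such as $J\approx n^{1/3}\log n$.

## 5. Proofs.

Throughout, $r\downarrow0$ and
$$\ell=\log(1/r),\qquad K=\ell^{2/5},\qquad\langle p\rangle=\{2\log(1/p)\}^{1/2}.$$
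We use three facts about a two-sided Brownian motion $W$.

The first is Ehrhard's inequality ([13]; see [4, Section 4.2] for path space). Let $A_0,A_1,A$ be convex Borel sets of positive probability with $A\supseteq(1-x)A_0+xA_1$, where $0<x<1$. Then
$$\Phi^{-1}\mathrm P(W\in A)\ge(1-x)\,\Phi^{-1}\mathrm P(W\in A_0)+x\,\Phi^{-1}\mathrm P(W\in A_1).\tag{5.1}$$

Second, let $h$ be absolutely continuous with $\|h\|^2=\int h'^2<\infty$. For a set $A$ of positive probability defined through increments,
$$\big|\langle\mathrm P(W+h\in A)\rangle-\langle\mathrm P(W\in A)\rangle\big|\le\|h\|.\tag{5.2}$$
Indeed, the Cameron–Martin formula and Hölder's inequality give $\mathrm P(W+h\in A)\le\mathrm P(W\in A)^{1/p}e^{\|h\|^2/(2p-2)}$ for $p>1$. If $x=\langle\mathrm P(W\in A)\rangle>\|h\|$, the choice $p=x/(x-\|h\|)$ gives one side of (5.2). The other side follows by symmetry.

Third, let $\omega_r(W)$ be the largest oscillation of $W$ over subintervals of $[-\ell,\ell]$ of length $r\ell^{-5}$. The reflection principle, a union bound and the Borel–Cantelli lemma show that, for small $r$,
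$$\mathrm P\big(\omega_r(W)>\sqrt r/100\big)\le e^{-\ell^3},\tag{5.3}$$
and that almost surely $\omega_r(W)\le\sqrt r/100$ for all small $r$.

Call an event *negligible* if its $\mathrm P_1$-probability is at most $e^{-\ell^2}$. Write $x\preceq y$ if, for all $\epsilon,A>0$, we have $x\le r^{-\epsilon}y+r^A$ for small $r$. This relation is transitive. It ignores constant factors, negligible events and, by (5.2), shifts of $W_2$ of norm $O(K)=o(\sqrt\ell)$.

We need two ways of joining path events. Let $\Psi_r^\circ$ be defined like $\Psi_r$, with the extra requirement $S(\pm1)\ge1$. The shift $h(u)=2\min(|u|,1)$ gives
$$\langle\Psi_r\rangle\le\langle\Psi_r^\circ\rangle\le\langle\Psi_r\rangle+3.\tag{5.4}$$
Given lengths $1=L_0>\dots>L_N>0$ and $z_N\ge0$, put $z_k=z_{k+1}+L_k$. For $k<N$, let $B_k(t)$ be the event that, for both signs, $S(t\pm u)-S(t\pm z_{k+1})$ is at least $-\sqrt{L_{k+1}}$ for $u\in[z_{k+1},z_k]$ and at least $\sqrt{L_k}$ at $u=z_k$.

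These events are independent under $\mathrm P_1$. The variables $\mathrm P_1(B_k(t))$ are independent, with the laws of $\Psi^\circ_{L_{k+1}/L_k}$. The gain in each block covers the loss allowed in the next block outward. Hence
$$S(t\pm u)-S(t\pm z_N)\ge-\sqrt{L_N}\ \text{ for }z_N\le u\le1,\quad\text{on }\bigcap_{k<N}B_k(t).\tag{5.5}$$

Next let $\rho<1$. Suppose an event $E$ depends only on increments of $S$ outside $(t-\rho,t+\rho)$ and implies $S(t\pm u)-S(t\pm\rho)\ge-x$ for $\rho\le u\le1$. Independence and the shift $x\min(|u-t|/\rho,1)$ give
$$\langle\Psi_r(t)\rangle\le\langle\Psi_{r,\rho}(t)\,\mathrm P_1(E)\rangle+x\sqrt{2/\rho}.\tag{5.6}$$

**Lemma 5.1.** *There is a finite, convex, nonincreasing function $b\ge0$ on $(0,\infty)$ such that*
$$\mathrm P(\Psi_r\ge r^{a^2})=r^{b(a)^2+o(1)},\qquad a>0,$$
*and the same holds for $\Psi_r^\circ$. There is $a_0\in[0,\infty)$ such that $\Psi_r=r^{a_0^2+o_P(1)}$. Further, $b(a)\ge a_0-a$ for all $a$, and $b(a)=0$ for $a\ge a_0$.*

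*Proof.* For $r,p\in(0,1)$ we have $\mathrm P(\Psi_r^\circ\ge p)>0$. To see this, take $M$ so large that $W_2(u)\ge-M|u|-\sqrt r/2$ on $[-1,1]$ with probability at least $p$. With positive probability, $W_1(u)\ge(M+2)|u|-\sqrt r/2$ on $[-1,1]$, and then $\Psi_r^\circ\ge p$.

Let $\overline I(\alpha)$ and $\underline I(\alpha)$ be the upper and lower limits of $\log\mathrm P(\Psi_r\ge r^\alpha)/\log r$. Fix $\epsilon>0$. For small $r_0$, (5.4) shows that $\Psi_{r_0}\ge r_0^\alpha$ implies $\Psi^\circ_{r_0}\ge r_0^{\alpha+\epsilon}$. By (5.5) with $L_k=r_0^k$ and $z_N=0$,
$$\mathrm P\big(\Psi_{r_0^N}\ge r_0^{N(\alpha+\epsilon)}\big)\ge\mathrm P(\Psi_{r_0}\ge r_0^\alpha)^N.$$
Since $\Psi_r$ increases with $r$, we obtain $\overline I(\alpha+2\epsilon)\le\log\mathrm P(\Psi_{r_0}\ge r_0^\alpha)/\log r_0$. Thus $\overline I$ is finite and
$$\overline I(\alpha+2\epsilon)\le\underline I(\alpha).\tag{5.7}$$

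For a path $w$, the set $A_w=\{v:w+v\ge-\sqrt r\text{ on }[-1,1]\}$ is convex and has probability in $(0,1)$. Also $A_{(1-x)w+xw'}\supseteq(1-x)A_w+xA_{w'}$. By (5.1), $\Phi^{-1}(\Psi_r)$ is a concave function of $W_1$. A second application of (5.1), to the superlevel sets of this function, shows that
$$Q_r(y)=\Phi^{-1}\mathrm P\big(\Psi_r\ge\Phi(-y)\big)$$
is concave and nondecreasing. Hence
$$b(a)=\limsup_{r\downarrow0}\ \max\{0,-Q_r(a\sqrt{2\ell})\}/\sqrt{2\ell}$$
is convex and nonincreasing.

Since $\langle\Phi(-y)\rangle=y+O(1)$ for $y\ge0$, we have $\overline I(a''^2)\le b(a)^2\le\overline I(a'^2)$ whenever $a'<a<a''$. So $b$ is finite, therefore continuous, and $\overline I(a^2)=b(a)^2$. Now (5.7) gives $\underline I=\overline I$. The statement for $\Psi_r^\circ$ follows from (5.4) and continuity.

By (5.2), $\langle\Psi_r\rangle$ is a 1-Lipschitz function of $W_1$ in Cameron–Martin directions. Write its median as $c_r\sqrt{2\ell}$. By Gaussian concentration [4], a deviation of size $y$ from the median in either direction has probability at most $e^{-y^2/2}$. Thus $\mathrm P(\Psi_r\ge r^{a^2})\le r^{(c_r-a)_+^2}$, and $\limsup c_r\le a+b(a)$ for all $a$.

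If $a>\liminf c_r$, the same probability is at least $1/2$ along a sequence, so $b(a)=0$. Hence $c_r$ has a finite limit $a_0$, and the remaining assertions follow. $\square$

*Proof of Theorem 3.1.* We have $\mathrm E\Psi_r^q\ge r^{q\alpha}\mathrm P(\Psi_r\ge r^\alpha)$ and
$$\mathrm E\Psi_r^q\le r^{qN\epsilon}+\sum_{i=1}^Nr^{q(i-1)\epsilon}\,\mathrm P(\Psi_r\ge r^{i\epsilon}).$$
By Lemma 5.1, the limit exists and
$$\Gamma(q)=\inf_{a>0}\{qa^2+b(a)^2\}.\tag{5.8}$$
Taking $k$ independent copies of $W_2$ gives $\mathrm E\Psi_r^k=\mathrm P(\mathcal T_k>1/r)^2$, with one factor for each side of the origin. So $\Gamma(k)=2\beta_k$. In particular $\Gamma(1)=1$, which forces $a_0>0$.

By convexity, $b$ is strictly decreasing on $(0,a_0]$. The objective in (5.8) is strictly convex, decreasing near $0$ and increasing near $a_0$. It therefore has a unique minimizer $a_q\in(0,a_0)$, which is continuous in $q$. Hence $\Gamma$ is concave and $\Gamma'(q)=a_q^2$.

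As $b(a_q)^2\le qa_0^2$, we have $a_q\to a_0$ when $q\to0$, so $\alpha_0=a_0^2$. As $a_q^2\le a^2+b(a)^2/q$ for every $a$, we have $a_q\to0$ when $q\to\infty$. Thus every $a\in(0,a_0)$ is a minimizer for some $q$, and (5.8) yields
$$I(a^2)=b(a)^2,\qquad a>0.\tag{5.9}$$
By definition, $I(\alpha)\le1$ if and only if $\alpha\ge\alpha_*$, and $\alpha_*\ge(\Gamma(2)-1)/2>0$. Therefore $I(\alpha_*)=1$, $\alpha_*<\alpha_0$, and $q_*$ is well defined and finite.

Finally, fix $q_0$ and put $(x_0,x_1)=(a_{q_0},b(a_{q_0}))$. This point minimizes $q_0a^2+y^2$ over the convex set $\{(a,y):y\ge b(a)\}$. The first-order condition is $q_0x_0a+x_1b(a)\ge\Gamma(q_0)$ for all $a$. By the Cauchy–Schwarz inequality,
$$\Gamma(q_0)^2\le(q_0^2x_0^2/q+x_1^2)\,(qa^2+b(a)^2).$$
Minimizing over $a$ gives
$$\frac q{\Gamma(q)}\le\frac{q_0^2x_0^2+qx_1^2}{\Gamma(q_0)^2},$$
with equality at $q=q_0$. So $q/\Gamma(q)$ is an infimum of affine functions. $\square$

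*Proof of Corollary 3.2.* The concave function $\chi(q)=q/\Gamma(q)$ has $\chi(1)=1$ and $\chi(2)=4/3$. Hence
$$1/\alpha_0=\chi(0+)\le2/3,\qquad1-d=\chi'(1)\ge1/3,\qquad\chi'(2)\le1/3.$$
Also $d\ge\Gamma(2)-\Gamma(1)=1/2$. By Lemma 5.1, $\alpha_0\le(a_1+b(a_1))^2\le2\Gamma(1)=2$. Next,
$$I(\Gamma'(2))=\Gamma(2)-2\Gamma'(2)=\Gamma(2)^2\chi'(2)\le3/4.$$
So $\Gamma'(2)>\alpha_*$, which gives $q_*>2$ and $d>\alpha_*$.

By (3.1), $\chi(4)\le2\chi(3)-\chi(2)<1.9531$, and so $\beta_4=2/\chi(4)>1.024$. Also $\alpha_*\ge(\Gamma(3)-1)/3>0.275$.

The supremum defining $\alpha_*$ is attained at $q_*>2$. On $[2,3]$, concavity gives $\chi(q)\ge0.7+0.3q$, whence
$$\frac{\Gamma(q)-1}q\le\frac1{0.7+0.3q}-\frac1q\le\frac{(1-\sqrt{0.3})^2}{0.7}<0.3.$$
For $q\ge3$, concavity of $\Gamma$ gives $\Gamma(q)-1\le0.826+0.326(q-3)<0.326q$. $\square$

The next lemma shows that every sufficiently likely behavior of $\Psi_r(t)$ occurs somewhere. We use the energy method, for which see Mörters and Peres [20, Chapter 4]. The $s$-energy of a measure $\eta$ is $\iint|t-t'|^{-s}\,d\eta\,d\eta$. If it is finite, $\eta$ vanishes on sets of dimension less than $s$.

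**Lemma 5.2.** *Fix $\alpha\in(\alpha_*,\alpha_0]$ and an interval $O$. Almost surely there is a nonzero measure $\eta$, compactly supported in $O$, with finite $s$-energy for all $0\le s<1-I(\alpha)$, such that $\Psi_r(t)\ge r^{\alpha+o(1)}$ uniformly on its support.*

*Consequently, for $\epsilon>0$, with probability tending to one, $O$ contains at least $r^{I(\alpha)-1+\epsilon}$ points, more than $2r$ apart, at which $\Psi_r(t)\ge r^{\alpha+\epsilon}$.*

*Proof.* Use the blocks with $L_k=e^{-k^2}$ and $z_k=\sum_{i\ge k}L_i\le2L_k$. Define
$$A_k(t)=\{\mathrm P_1(B_k(t))\ge(L_{k+1}/L_k)^\alpha\},\qquad G_N=\{t\in[0,1]:A_k(t)\text{ holds for all }k<N\}.$$
By Fatou's lemma, $\mathrm P_1(B_k(t))$ is upper semicontinuous in $t$, so $G_N$ is closed. By Lemma 5.1 and (5.9), $\pi_N=\mathrm P(t\in G_N)$ is positive and equals $L_N^{I(\alpha)+o(1)}$.

For distinct $t,t'\in[0,1]$, choose $j\ge1$ with $2z_j\le|t-t'|<2z_{j-1}$. Consider the events $A_k(t)$ and $A_k(t')$ for $k\ge j$, together with $A_k(t)$ for $k\le j-3$. They involve increments over nonoverlapping intervals, because $3z_{j-1}\le z_{j-2}$ for $j\ge3$. Hence, for $j\le N$,
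$$\frac{\mathrm P(t,t'\in G_N)}{\pi_N^2}\le\frac{\pi_{(j-2)_+}}{\pi_j^2}\le C_\epsilon|t-t'|^{-I(\alpha)-\epsilon}.$$
The bound also holds for $j>N$, since the left side is then at most $1/\pi_N\le1/\pi_j$.

Let $\eta_N$ be $\pi_N^{-1}$ times Lebesgue measure on $G_N$. Its mass has mean one and bounded second moment. Its expected $s$-energy is bounded in $N$ for each $s<1-I(\alpha)$. Choose $s_i\uparrow1-I(\alpha)$, and positive weights for which the weighted sum of the $s_i$-energies has bounded expectation.

By the Paley–Zygmund and Markov inequalities, with probability at least some $c>0$, the mass is at least $1/2$ and this sum is at most $C$. With probability at least $c$, this happens for infinitely many $N$. A weak subsequential limit $\eta$ is then nonzero, is supported on $\bigcap_NG_N$, and has the required energies.

Given small $r$, let $N$ be least with $2L_N\le r\ell^{-5}$. Then $L_N=r^{1+o(1)}$. By (5.3) and (5.5), uniformly over $t\in\bigcap_NG_N$,
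$$\Psi_r(t)\ge L_N^\alpha-e^{-\ell^2}=r^{\alpha+o(1)}.$$

This construction uses only the increments of $W_1$ on $[-2,3]$. Repeat it, rescaled, in infinitely many disjoint subintervals of $O$. The trials are independent, so almost surely one succeeds. It gives the desired bound for $\Psi_{r,\rho}$, for some fixed $\rho>0$. To pass to $\Psi_r$, apply (5.6) with $x$ a $\mathrm P_1$-median of the oscillation of $S$ on a large interval.

The last assertion holds because the lower box dimension of the support is at least its Hausdorff dimension. $\square$

We now compare $\Psi_r$ with the law of a minimizer. In the next two lemmas, $\mathrm P_1$ also conditions on the data, so that only $W_2$ is random.

**Lemma 5.3.** *Fix $R\ge1$. For small $r$, let $V$ be a continuous process on an interval containing $[-2K,2K]$, with a unique minimizer $T$. Suppose that $\omega_r(W_1)\le\sqrt r/100$ and that the following hold under $\mathrm P_1$.*

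(i) *On $[-2K,2K]$ we have $V=S+F+e$, where $F$ is nonrandom and $CK$-Lipschitz, and $\sup|e|\le\sqrt r/10$ outside a negligible event.*

(ii) $\mathrm P_1(\max_{|u|\le R+2}V(u)-\min V\le K)\ge1/2$.

(iii) *For $|t|\le R$ there are nonrandom $t^-\le t-1$ and $t^+\ge t+1$, within $r\ell^{-5}$ of these bounds, such that the increments of $V$ to the left of $t^-$ and to the right of $t^+$ are independent of those of $W_2$ on $[t-1,t+1]$.*

*Then, uniformly over $t$, $W_1$ and $V$ as above,*
$$\mathrm P_1(|T-t|\le r\ell^{-5})\preceq\Psi_r(t),\qquad|t|\le K,\tag{5.10}$$
$$\Psi_r(t)\preceq\mathrm P_1(|T-t|\le r),\qquad|t|\le R.\tag{5.11}$$

*Proof.* Discard the negligible events in (i) and in (5.3) for $W_2$. Then $V$ oscillates by at most $\sqrt r/4$ on subintervals of $[-2K,2K]$ of length $r\ell^{-5}$.

If $|T-t|\le r\ell^{-5}$, then $V\ge V(t)-\sqrt r/4$ everywhere. So $(S+F)(u)-(S+F)(t)\ge-\sqrt r$ for $|u-t|\le1$. Removing $F$ on this interval is a shift of norm $O(K)$, which proves (5.10).

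For (5.11), let $h(u)=2\sqrt r\min(|u-t|/r,1)+K\min(|u-t|,1)$, so that $\|h\|=O(K)$. The event
$$E=\{(S+F)(u)-(S+F)(t)\ge h(u)-\sqrt r\ \text{ for }|u-t|\le1\}$$
satisfies $\Psi_r(t)\preceq\mathrm P_1(E)$. Let $E'$ be the event that $V\ge V(t^+)-K$ to the right of $t^+$ and $V\ge V(t^-)-K$ to the left of $t^-$. By (ii) and (iii), $E'$ is independent of $E$ and has probability at least $1/2$.

On $E\cap E'$, we have $V(u)-V(t)\ge K|u-t|+0.8\sqrt r$ for $r\le|u-t|\le1$. For $|u-t|\ge1$, we have $V(u)\ge V(t\pm1)-\sqrt r/4-K>V(t)$. Hence $|T-t|\le r$. $\square$

**Lemma 5.4.** *Let $r=(\log m)^6/m$ and $k_0=\lfloor J\mu_0\rfloor$, and fix $R\ge1$. For each $n$ one can construct $W_1$ independent of the design, $W_2$ independent of $(D_n,W_1)$, points $t_0<\dots<t_J$ depending only on the design, and a process $V$, such that with probability tending to one:*

(a) *$t_{k_0}=0$ and $c/m\le t_k-t_{k-1}\le C/m$ for all $k$;*

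(b) *the hypotheses of Lemma 5.3 hold, and $p_k=\mathrm P_1(T=t_k)$ for all $k$;*

(c) *$\sum_{|t_k|>K}p_k^q\le m^{-A}$, for any given $q,A>0$.*

*Proof.* By Bernstein's inequality, $c\le JN_j/n\le C$ for all $j$ with probability tending to one. Fix such a design.

We first bound the error of $\hat\sigma_n$. The terms of (2.2) involving $\zeta_j$ sum to $O_P(J)$. Centering the errors within cells reduces $\sum\varepsilon_i^2$ by $O_P(J)$. The within-cell sum of squares of $f_0$ is $O(n/J)$ by monotonicity, and the cross term has variance $O(n/J)$. Thus $\hat\sigma_n^2=\sigma_0^2+O_P(n^{-1/3})$.

Put $c_j=n^{1/3}w_j/m$ and $v_j=c_j^2\sigma_0^2/N_j\asymp1/m$. Define $t_k$ by $t_{k_0}=0$ and $t_j-t_{j-1}=v_j$, which gives (a). Let $\bar f_j$ and $\bar\varepsilon_j$ be the cell means of $f_0(X_i)$ and $\varepsilon_i$. A posterior draw can be written as
$$c_j(\theta_j-y_0)=\varphi_j+\sqrt{v_j}\,(\kappa_j\xi_j+\hat\kappa_jZ_j),\tag{5.12}$$
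where $Z_j=\{W_2(t_j)-W_2(t_{j-1})\}/\sqrt{v_j}$ and
$$\kappa_j=\frac{N_j}{N_j+\lambda_j^{-2}},\quad\hat\kappa_j=\frac{\sqrt{\kappa_j}\,\hat\sigma_n}{\sigma_0},\quad\xi_j=\frac{\sqrt{N_j}\,\bar\varepsilon_j}{\sigma_0},\quad\varphi_j=c_j\{\kappa_j\bar f_j+(1-\kappa_j)\zeta_j-y_0\}.$$

Let $V$ and $F$ vanish at $0$ and be linear on each $[t_{j-1},t_j]$, with increments (5.12) and $\varphi_j$, respectively. By the switch relation [14], $\mu=k/J$ exactly when $t_k$ is the almost surely unique minimizer of $V$. So $p_k=\mathrm P_1(T=t_k)$. From (2.1) and $1-\kappa_j=O(J/n)=o(n^{-1/3})$,
$$|F'(u)|\le C(1+|u|),\qquad F(u)\ge cu^2-C.\tag{5.13}$$

Rio [23] proved that a standardized sum of $N$ i.i.d. variables with finite fourth moment is within $CN^{-1/2}$ of the standard normal law in quadratic Wasserstein distance. So there are standard normal $Z_j'$ with $\mathrm E(\xi_j-Z_j')^2\le C/N_j$, the pairs $(\xi_j,Z_j')$ being independent. Give $W_1$ the increments $\sqrt{v_j}Z_j'$, and complete it with independent Brownian bridges and tails. It is a Brownian motion given the design.

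At the points $t_k$, the error $e=V-S-F$ is a sum of two random walks started at $0$.

- The first has independent centered steps $\sqrt{v_j}(\kappa_j\xi_j-Z_j')$. Its total variance on $[-3K,3K]$ is at most $CKJ/n\le CK/m$. By Kolmogorov's inequality, its maximum modulus there is $o_P(\sqrt r)$.
- The second has steps $\sqrt{v_j}(\hat\kappa_j-1)Z_j$ and is Gaussian under $\mathrm P_1$. With probability tending to one, its total variance on $[-3K,3K]$ is at most $K/m$. Its modulus then exceeds $\sqrt r/100$ with $\mathrm P_1$-probability at most $e^{-\ell^3}$.

Since $C/m\le r\ell^{-5}$, interpolation adds at most $\omega_r(W_1)+\omega_r(W_2)$ to $|e|$. With (5.3) and (5.13), this proves (i). For (iii), take $t^\pm$ to be the nearest points $t_k$ outside $(t-1,t+1)$.

On $\{\hat\sigma_n\le2\sigma_0\}$, Kolmogorov's inequality bounds the joint probability that $\max_{|t_k|\le x}|V(t_k)-F(t_k)|>y$ by $Cx/y^2$. Summing over dyadic $x$ and using (5.13) shows that $\max_{|u|\le R+2}V(u)-\min V=O_P(1)$. Markov's inequality then gives (ii).

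Finally, $p_k\le\mathrm P_1(V(t_k)\le0)$. By sub-Gaussianity and (5.13),
$$\mathrm E\,p_k1\{\hat\sigma_n\le2\sigma_0\}\le2e^{-c|t_k|^3},\qquad|t_k|>K.$$
It suffices to prove (c) for $q\le1$. By Jensen's inequality, the sum in (c) has expectation at most $Cme^{-cK^3}$ on $\{\hat\sigma_n\le2\sigma_0\}$. As $K^3=\ell^{6/5}$ and $\ell\sim\log m$, (c) follows. $\square$

*Proof of Theorem 3.3.* Use Lemma 5.4, and note that $r=m^{-1+o(1)}$. Fix $\alpha,\epsilon>0$. With probability tending to one, every $k$ with $p_k\ge m^{-\alpha}$ has $|t_k|\le K$ and, by (5.10), $\Psi_r(t_k)\ge r^{\alpha+\epsilon}$. Given the design, the expected number of $k$ with these last two properties is at most $CmKr^{I(\alpha+\epsilon)+o(1)}$. Markov's inequality and continuity of $I$ give the upper bound for $M_n(\alpha)$. They also show that $M_n(\alpha)=0$ with probability tending to one if $\alpha<\alpha_*$.

For the lower bound, let $\alpha_*<\alpha'<\min(\alpha,\alpha_0)$, let $\epsilon$ be small, and assume that $O$ is bounded. The points $t_k$ with $n^{1/3}(k/J-\mu_0)\in O$ span an interval of length at least $c$ inside some fixed $[-R,R]$. This interval contains, with a fixed margin, one of finitely many nonrandom intervals.

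Apply Lemma 5.2 with $\alpha'$ to each of these, and then apply (5.11). With probability tending to one, we obtain $r^{I(\alpha')-1+\epsilon}$ disjoint intervals $[t-r,t+r]$, each of mass at least $r^{\alpha'+2\epsilon}$. Each contains $O(\ell^6)$ points $t_k$, so each contains one with $p_k\ge m^{-\alpha}$. Letting $\epsilon\downarrow0$ and $\alpha'\uparrow\min(\alpha,\alpha_0)$ proves (a).

For (b), atoms below $m^{-A}$ contribute at most $CKm^{1-qA}+m^{-A}$, by Lemma 5.4(c). Take $A$ large, and group the other atoms into finitely many ranges $[m^{-i\epsilon},m^{-(i-1)\epsilon}]$. Part (a) then gives the exponent
$$\min_{\alpha\ge\alpha_*}\{q\alpha+I(\alpha)-1\}.$$
The function being minimized decreases up to $\Gamma'(q)$ and increases afterwards. So the minimum is $\Gamma(q)-1$ for $q\le q_*$, and $q\alpha_*$ otherwise. Since $q_*>2$, we get $\tau(2)=2\beta_2-1=1/2$. $\square$

*Proof of Theorem 3.4.* The process $V(u)=S(u)+u^2$ has a unique minimizer [15]. Almost surely it satisfies the hypotheses of Lemma 5.3 for all small $r$, with $e=0$ and $t^\pm=t\pm1$.

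For $r=2^{-i}$, take a grid of mesh $\delta_i=r\ell^{-5}/2$ in $[-R,R]$. Call a grid point heavy if $\Psi_r\ge r^\alpha$ there. By Lemma 5.1 and the Borel–Cantelli lemma, there are eventually at most $r^{I(\alpha)-1-\epsilon}$ heavy points.

Suppose that $|t|\le R$, $\delta_{i+1}<x\le\delta_i$ and $\nu[t-x,t+x]\ge x^{\alpha-\epsilon}$. For large $i$, (5.10) shows that the grid point nearest to $t$ is heavy. If $\alpha<\alpha_*$, there are eventually no heavy points, and this gives the Hölder continuity. In general, covering by intervals around heavy points and using continuity of $I$ gives, almost surely for all $\alpha\ge\alpha_*$,
$$\dim\Big\{t:\liminf_{x\downarrow0}\frac{\log\nu[t-x,t+x]}{\log x}\le\alpha\Big\}\le1-I(\alpha).\tag{5.14}$$
For $\alpha=5/4<\alpha_0$ this set is Lebesgue null. Off it, the symmetric derivative of $\nu$ vanishes, so $\nu$ is singular.

Now fix $\alpha\in(\alpha_*,\alpha_0]$, and take $\eta$ from Lemma 5.2 for an interval $O$ with rational endpoints. By (5.11), the upper limit of the ratio in (5.14) is at most $\alpha$ on the support of $\eta$. Since $I$ is strictly decreasing on $(0,\alpha_0]$, the set where the lower limit is less than $\alpha$ is a countable union of sets of dimension less than $1-I(\alpha)$. It is therefore $\eta$-null.

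Thus $\eta$ is carried by points of local dimension $\alpha$, and these have dimension at least $1-I(\alpha)$. With (5.14), this proves (b). Taking $\alpha$ close to $\alpha_*$ completes (a). $\square$

*Proof of Theorem 4.1.* For $\epsilon>0$ and small $x>0$,
$$\sum_kp_k1\{p_k>m^{-d+\epsilon}\}\le m^{x(d-\epsilon)}\sum_kp_k^{1+x},\qquad\sum_kp_k1\{p_k<m^{-d-\epsilon}\}\le m^{-x(d+\epsilon)}\sum_kp_k^{1-x}.$$
Both bounds tend to zero in probability by Theorem 3.3(b), since $\tau(1)=0$ and $\tau'(1)=d$.

Let $u_n$ be the smallest mass of a knot in $H_n$. Atoms of size at least $u_n$ carry mass at least $1-\gamma$, and those of size at most $u_n$ carry mass at least $\gamma$. Hence
$$u_n=m^{-d+o_P(1)}.\tag{5.15}$$
Also $(1-\gamma-o_P(1))\,m^{d-\epsilon}\le\#H_n\le1/u_n$, which proves (a). Part (c) follows from (5.15) and Theorem 3.3(a) with $\alpha\in(\alpha_*,d)$.

For (b), work in the setting of Lemma 5.4. Fix $s\in(0,1)$ and put $\rho=r^s$. We claim that
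$$\max_{|t_k|\le\rho}p_k=m^{-s\alpha_0-(1-s)\alpha_*+o_P(1)}.\tag{5.16}$$
Let $E(x,L)$ be the event that $S(\pm(2\rho+u))-S(\pm2\rho)\ge-x$ for $0\le u\le L$ and both signs. Its $\mathrm P_1$-probability has the law of $\Psi_{x^2/L}$.

With probability tending to one, $W_1$ oscillates by at most $\ell^2\sqrt\rho$ on $[-2\rho,2\rho]$. The same holds for $W_2$ outside a negligible event. By independence of increments, for all $|t|\le\rho$,
$$\Psi_r(t)\le\Psi_{r,\rho}(t)\,\mathrm P_1\big(E(3\ell^2\sqrt\rho,1/2)\big)+e^{-\ell^2}.$$
The second factor is $\rho^{\alpha_0+o_P(1)}$ by Lemma 5.1. There are $(\rho/r)^{1+o(1)}$ points $t_k$ in $[-\rho,\rho]$, and $I(\alpha_*-\epsilon)>1$. By a union bound, with probability tending to one, $\Psi_{r,\rho}(t_k)\le(r/\rho)^{\alpha_*-\epsilon}$ at all of them. With (5.10), this gives the upper bound in (5.16).

Conversely, Lemma 5.2 and scaling give, with probability tending to one, a point $|t|<\rho/2$ depending on $W_1$ with $\Psi_{r,\rho}(t)\ge(r/\rho)^{\alpha_*+\epsilon}$. Let $E'$ be the event that $S$ oscillates by at most $K\sqrt\rho$ on each of $[-2\rho,t-\rho]$ and $[t+\rho,2\rho]$. It is independent of $E(\sqrt\rho,1)$ under $\mathrm P_1$. The oscillation of $S$ on $[-2\rho,2\rho]$ is $O_P(\sqrt\rho)$, so $\mathrm P_1(E')\ge1/2$ with probability tending to one.

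Apply (5.6) with $E=E'\cap E(\sqrt\rho,1)$ and $x=(K+1)\sqrt\rho$. This gives
$$\Psi_r(t)\ge(r/\rho)^{\alpha_*+\epsilon}\rho^{\alpha_0+o_P(1)}.$$
By (5.11), one of the $O(\ell^6)$ points $t_k$ within $r$ of $t$ has at least this mass, up to a factor $m^{o_P(1)}$. This proves (5.16).

The exponent $s\alpha_0+(1-s)\alpha_*$ is increasing in $s$ and equals $d$ at $s=s_*$. By (5.15), with probability tending to one, $H_n$ contains a knot with $|t_k|\le r^s$ if $s<s_*$, and contains none if $s>s_*$. Finally, $|t_k|\asymp|k-k_0|/m$, and $|k-k_0|/m=n^{1/3}|k/J-\mu_0|+O(1/m)$. This proves (b). $\square$

## References.

[1] Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73** 1175–1204.

[2] Benjamini, I. and Shamov, A. (2016). Where does a random process hit a fractal barrier? arXiv:1608.00505.

[3] Biroli, M. (2026). Capture of a diffusing lamb by three diffusing lions: hidden symmetry and an exact solution. arXiv:2611.35079.

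[4] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

[5] Bramson, M. and Griffeath, D. (1991). Capture problems for coupled random walks. In *Random Walks, Brownian Motion, and Interacting Particle Systems* 153–188. Birkhäuser.

[6] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49** 1011–1028.

[7] Chakraborty, M. and Ghosal, S. Bayesian inference on monotone regression quantile: coverage and rate acceleration. Manuscript, North Carolina State University.

[8] Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. Preprint.

[9] Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

[10] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

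[11] Dahne, J. and Salvy, B. (2020). Computation of tight enclosures for Laplacian eigenvalues. *SIAM J. Sci. Comput.* **42** A3210–A3232.

[12] DeBlassie, R. D. (1987). Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* **74** 1–29.

[13] Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

[14] Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints*. Cambridge University Press.

[15] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[16] Lawler, G. F. (1999). Geometric and fractal properties of Brownian motion and random walk paths in two and three dimensions. In *Random Walks*, Bolyai Soc. Math. Stud. **9** 219–258.

[17] Li, W. V. and Shao, Q.-M. (2001). Capture time of Brownian pursuits. *Probab. Theory Related Fields* **121** 30–48.

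[18] Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101** 303–317.

[19] Mallein, B. and Miłoś, P. (2018). Brownian motion and random walk above quenched random wall. *Ann. Inst. Henri Poincaré Probab. Stat.* **54** 1877–1916.

[20] Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

[21] Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46** 1441–1454.

[22] Ratzkin, J. and Treibergs, A. (2009). A capture problem in Brownian motion and eigenvalues of spherical domains. *Trans. Amer. Math. Soc.* **361** 391–405.

[23] Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* **45** 802–817.
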